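# On Fourier Zeros and the Unknown Noise Level in Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal with unknown density on $\mathbb R^d$ is observed with an additive error whose law is known only up to scale. We study the local minimax problem in which the scale is known approximately and the density ranges over a small total variation ball, possibly weighted by a $p$th moment. If the error characteristic function has no real zero, the scale is identifiable in no such neighbourhood. If it has one, the scale is uniformly consistently estimable near a generic density. For every error law with $\max(2,p)$ moments, in every dimension, we find the exact local asymptotic minimax variance. For $p=0$ and a central density with finite variance, the root-$n$ rate requires a simple zero when $d\le2$, but need not when $d\ge3$. For univariate or spherically symmetric errors with an exponential moment, whose zeros have least multiplicity $m$, the minimax mean squared error near a generic density has order $n^{-\min\{1,(2p+d+1)/(2m+p)\}}$. Finally, for errors with an exponential moment and a zero, the known-scale deconvolution rates remain attainable in probability near a generic density, given Sobolev smoothness $s>1$ and enough moments.

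*AMS Subject Classification:* Primary 62G20. Secondary 62G05, 43A45.

*Key-words:* Deconvolution; characteristic functions; noise level; local minimax risk; spectral synthesis.

## 1. Introduction and summary

The design of an instrument often determines the shape of its error distribution but not its size. A moving camera produces a uniform blur of uncertain length, and a defocused lens produces a disc of uncertain radius. Without calibration data or replicates, the size has to be learned from the contaminated sample itself.

When the error law is known, optimal deconvolution rates go back to Fan [8], among others. Zeros of the error characteristic function are an obstacle in that theory; see Hall and Meister [13], Belomestny and Goldenshluger [2], and Goldenshluger and Kim [12]. Results for an unknown scale are mostly discouraging. Ishwaran [14] showed that the information vanishes in the normal case, and Matias [16] and Butucea and Matias [5] obtained logarithmic rates for normal and other supersmooth errors. Schwarz and Van Bellegem [22], Delaigle and Hall [7], and Gassiat, Le Corff and Lehéricy [10] identify the error through structural assumptions on the signal.

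One observation stands apart. Feuerverger, Kim and Sun [9, section 4] showed that the width of a uniform error can be estimated at the root-$n$ rate, for a fixed signal with finite mean, from the first zero of the real part of the empirical characteristic function. They concluded that an unknown width does not affect deconvolution. Spectral zeros have also long been used to identify blur in images (Cannon [6]). This raises the question studied here: for which error laws can the noise level be learned when the signal has no special structure, and how accurately? We show that real zeros are the only source of such knowledge, and we compute how much they provide.

The paper is organized as follows. Section 2 sets up the local minimax problem and proves that, near a generic density, the scale is uniformly estimable if and only if there is a real zero. Section 3 contains the main theorem, the exact minimax variance for every error law with $\max(2,p)$ moments. It assumes nothing about the zero set, and it allows an unknown linear transformation of the error in place of a scale. In section 4 we show that for $d\le2$, $p=0$ and finite variances, this variance is determined by the values of the empirical characteristic function on the zero set. Section 5 gives the exact rates for multiple zeros, for univariate or spherically symmetric errors with an exponential moment. These rates show that the conclusion of section 4 fails in every dimension $d\ge3$. Section 6 returns to the density, in the case where the scale is root-$n$ estimable.

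Several ingredients are classical. Functions with conditional mean zero given the latent variable are the standard estimating functions for mixtures; see Bickel, Klaassen, Ritov and Wellner [3], Amari and Kawanabe [1], and Bonhomme [4]. The connection between bounded functions of this kind and Fourier zeros is Wiener's theorem; see Mattner [17]. Ritov and Bickel [20] showed in other models that an information bound may be unattainable. Our contribution is to identify the bound that is attainable, which can differ from the classical one, and to find the rates when it is infinite.

Our notation is as follows. The Fourier transform of $v$ is $\varphi_v(t)=\int v(x)e^{it\cdot x}dx$, and $\varphi_\varepsilon$, $\varphi_Y$ are characteristic functions. We put $\langle x\rangle=1+|x|$ and $\|v\|_{(p)}=\int|v(x)|\langle x\rangle^pdx$, so that $\|v*w\|_{(p)}\le\|v\|_{(p)}\|w\|_{(p)}$. The $L^2$ norm is $\|\cdot\|$ and the Sobolev norm is $\|\cdot\|_{H^s}$. We write $a\ll b$ for $|a|\le Cb$, and $a\asymp b$ when $a\ll b\ll a$. Expectation is denoted by $\mathbb E$, and $0/0=0$.

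## 2. Identification of the scale

### 2.1. Preliminaries

We observe independent copies $Y_1,\dots,Y_n$ of

$$Y=X+A_\theta\,\varepsilon .\tag{2.1}$$

Here $X$ has an unknown density $f$ on $\mathbb R^d$, and $\varepsilon$ is independent of $X$, is not almost surely zero, and has a known law $\mu$. The invertible matrix $A_\theta$ is a $C^1$ function of $\theta$ on an open subset of $\mathbb R^q$. The law of $A_\theta\varepsilon$ is $\mu_\theta$.

Fix a centre $(\theta_0,f_0)$ and absorb $A_{\theta_0}$ into $\varepsilon$, so that $A_{\theta_0}$ is the identity. The *scale model* is $Y=X+\sigma\varepsilon$ with $\sigma_0=1$. Let

$$Z=\{t\in\mathbb R^d:\varphi_\varepsilon(t)=0\}.$$

Some localization is unavoidable. For example, a $U[-1,1]$ error is a $U[-\frac12,\frac12]$ error plus an independent variable equal to $\pm\frac12$, and the latter can be assigned to the signal. Throughout, we fix a real $p\ge0$ with $\|f_0\|_{(p)}<\infty$ and $\mathbb E|\varepsilon|^p<\infty$. For small $\eta>0$ and $c\in\mathbb R^q\setminus\{0\}$, put

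$$B_\eta=\{(\theta,f):\ f\text{ is a density},\ |\theta-\theta_0|\le\eta,\ \|f-f_0\|_{(p)}\le\eta\},$$

$$R_n(c,\eta)=\inf_{T}\ \sup_{(\theta,f)\in B_\eta}\mathbb E\,(T-c\cdot\theta)^2 .\tag{2.2}$$

As usual in local minimax theory, the estimator $T$ may depend on the centre. When $p=0$, no moments are required of the signal. In the scale model we take $c=1$ and write $R_n(\eta)$.

Our results for *generic* $f_0$ require that $\varphi_{f_0}$ not vanish at a specified point of $Z$. This holds on an open dense set of densities.

We use two standard facts. The first is Wiener's lemma for polynomial weights (Reiter and Stegeman [19]): if $\varphi_\varepsilon$ has no zero on a compact set, then $1/\varphi_\varepsilon$ agrees on that set with $\varphi_v$ for some $v$ with $\|v\|_{(p)}<\infty$. If the set is symmetric, $v$ may be taken real. The second follows from the Cauchy–Schwarz inequality: for any density $k$ and any $w\ge0$,

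$$\int\frac{(v*k)^2}{w*k}\le\int\frac{v^2}{w}.\tag{2.3}$$

### 2.2. A zero is necessary and sufficient

**Theorem 2.1.** *Consider the scale model.*

(a) *Suppose $Z$ is empty. For every $\eta>0$ and every $\sigma\ne1$ close enough to $1$, there are distinct densities $f,f'$ such that $(\sigma,f),(1,f')\in B_\eta$ and $f*\mu_\sigma=f'*\mu$.*

(b) *Suppose $t_0$ is a point of $Z$ of smallest norm and $\varphi_{f_0}(t_0)\ne0$. Then $R_n(\eta)\to0$ for every sufficiently small $\eta$.*

The following lemma keeps perturbed densities nonnegative. It is used again in section 5.

**Lemma 2.2.** *For each $\eta>0$ there are $\Lambda<\infty$ and $\gamma>0$ with the following property. Let $k$ be real with $\int k=0$, let $w\ge0$, and suppose $\|k\|_{(p)}+\|w\|_{(p)}\le\gamma$. Then there is an $f$ such that $\varphi_f(t)=0$ for $|t|\ge\Lambda$, $f\ge f*w$, and both $f$ and $f+f*k$ are densities within $\eta$ of $f_0$.*

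*Proof.* Convolve $f_0$ with a concentrated Schwartz density whose Fourier transform has compact support. This gives $f_1$ with $\|f_1-f_0\|_{(p)}\le\eta/2$ and determines $\Lambda$. Put $u=|k|+w$, and let $f$ be the density proportional to

$$f_1+f_1*u+f_1*u*u+\cdots .$$

Then $f\ge f*u$, so $f\ge f*w$ and $f+f*k\ge0$. Both $\|f-f_1\|_{(p)}$ and $\|f*k\|_{(p)}$ are $O(\gamma)$. □

*Proof of Theorem 2.1.* (a) Take a real $v$ with $\|v\|_{(p)}<\infty$ and $\varphi_v=1/\varphi_\varepsilon$ on $|t|\le\Lambda$. Put $k=v*\mu_\sigma-v*\mu$. By continuity of translation and dominated convergence, $\|k\|_{(p)}\to0$ as $\sigma\to1$. Apply Lemma 2.2 with $w=0$ and set $f'=f+f*k$. Since $1+\varphi_k(t)=\varphi_\varepsilon(\sigma t)/\varphi_\varepsilon(t)$ on the support of $\varphi_f$, we have $f'*\mu=f*\mu_\sigma$.

If $f=f'$, then $\varphi_\varepsilon(\sigma t)=\varphi_\varepsilon(t)$ near the origin. Iteration gives $\varphi_\varepsilon=1$ there, so $\varepsilon=0$, which is excluded.

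(b) For small $\eta$, $|\varphi_f(rt_0)|$ is bounded away from zero for $|r-1|\le3\eta$, uniformly over $B_\eta$. Fix $\delta>0$. Since $\varphi_\varepsilon(rt_0)\ne0$ for $0\le r<1$, there is a $c_\delta>0$ with

$$|\varphi_Y(rt_0)|\ge c_\delta\qquad\text{for }1-3\eta\le r\le1/\sigma-\delta .$$

Choose a finite grid in $[1-3\eta,1+3\eta]$ so fine that, for every $\sigma$, some grid point in $(1/\sigma-\delta,1/\sigma]$ has $|\varphi_\varepsilon(\sigma rt_0)|\le c_\delta/4$. Estimate $1/\sigma$ by the first grid point with $|n^{-1}\sum_je^{irt_0\cdot Y_j}|\le c_\delta/2$, or by $1$ if there is none. By Chebyshev's inequality, the error is at most $\delta$ with probability tending to one uniformly. Hence $\limsup R_n(\eta)\ll\delta^2$, and $\delta$ is arbitrary. □

**Remark 2.3.** Smoothness does not help in (a). If $f_0\in H^s$, the construction also makes $f$ and $f'$ arbitrarily close to $f_0$ in $H^s$, because $\|f_1*u\|_{H^s}\le\|f_1\|_{H^s}\|u\|_{(0)}$.

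## 3. The exact minimax variance

We return to the general model (2.1). Expectation at the centre is written $\mathbb E_0$.

### 3.1. Motivation for our estimator

If $t\in Z$, then $e^{it\cdot Y}$ has mean zero at $\theta_0$, whatever the signal may be. This is the property exploited in [9]. Other functions can share it. In one dimension, $ye^{ity}$ does so at a double zero, and $e^{izy}$ does so at a complex zero.

Such a function is useful only if its variance stays bounded over $B_\eta$, and this limits its growth. Accordingly, let $\mathcal N_p$ be the space of real $C^1$ functions $g$ such that

$$\mathbb E\,g(x+\varepsilon)=0\ \text{ for all }x,\qquad |g(y)|+|\nabla g(y)|\ll\langle y\rangle^{p/2}.$$

Let $\dot A_j$ be the $j$th partial derivative of $A_\theta$ at $\theta_0$. The sensitivity of $\mathbb Eg(Y)$ to $\theta$ is the vector $b(g)\in\mathbb R^q$ with coordinates

$$b_j(g)=\mathbb E_0\big[\nabla g(X+\varepsilon)\cdot\dot A_j\varepsilon\big].$$

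The smallest variance that these functions offer for estimating $c\cdot\theta$ is

$$V(c)=\inf\{\mathbb E_0\,g(Y)^2:\ g\in\mathcal N_p,\ b(g)=c\},\tag{3.1}$$

where $\inf\emptyset=\infty$. We call the centre *regular* if $b(\mathcal N_p)=\mathbb R^q$.

### 3.2. Mean squared error bound

Our main result is that (3.1) is the exact answer.

**Theorem 3.1.** *Suppose $\mathbb E|\varepsilon|^{\max(2,p)}<\infty$. For every $c\ne0$ and every $\eta>0$,*

$$\liminf_{n\to\infty}\,nR_n(c,\eta)\ge V(c).\tag{3.2}$$

*If the centre is regular, then*

$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\,nR_n(c,\eta)=V(c).\tag{3.3}$$

*Thus $\theta$ can be estimated with mean squared error $O(1/n)$ on some $B_\eta$ if and only if the centre is regular. When $q=1$, (3.3) holds at every centre, with $V(c)=\infty$ at those that are not regular.*

### 3.3. Proof of Theorem 3.1

The last two assertions follow from (3.2) and (3.3). We start with the upper bound.

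Fix $\gamma>0$. Define a linear right inverse of $b$ on a basis containing $c$. This gives $g=(g_1,\dots,g_q)\in\mathcal N_p^q$ such that $b(g_j)$ is the $j$th unit vector and $\mathbb E_0(c\cdot g(Y))^2\le V(c)+\gamma$.

**Lemma 3.2.** *There are a constant $C\ge1$ and numbers $\rho=\rho(\eta)>0$, tending to zero with $\eta$, such that for $(\theta,f)\in B_\eta$ and $|\vartheta-\theta_0|\le\eta$,*

$$\big|\mathbb E\,g(A_\vartheta^{-1}Y)-(\theta-\vartheta)\big|\le\rho\,|\theta-\vartheta|,$$

$$\mathbb E\big(c\cdot g(A_\vartheta^{-1}Y)\big)^2\le V(c)+\gamma+\rho,\qquad\mathbb E\big|g(A_\vartheta^{-1}Y)\big|^2\le C.$$

*Proof.* Put $\Delta=A_\vartheta^{-1}(A_\theta-A_\vartheta)$. Uniformly as $\eta\to0$,

$$\Delta=\sum_j(\theta_j-\vartheta_j)\dot A_j+o(|\theta-\vartheta|).$$

Since $\mathbb Eg_i(A_\vartheta^{-1}X+\varepsilon)=0$, we have

$$\mathbb E\,g_i(A_\vartheta^{-1}Y)=\int_0^1\mathbb E\big[\nabla g_i(A_\vartheta^{-1}X+\varepsilon+\lambda\Delta\varepsilon)\cdot\Delta\varepsilon\big]\,d\lambda .$$

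Consider the matrix $\mathbb E[\nabla g_i(A_\vartheta^{-1}X+\varepsilon+\lambda\Delta\varepsilon)\,\varepsilon^{\mathsf T}]$. Given $X=x$, this expectation is $O(\langle x\rangle^{p/2})$, because $1+p/2\le\max(2,p)$. Replacing $f$ by $f_0$ therefore changes it by $O(\eta)$. After this replacement, dominated convergence shows that it tends to $\mathbb E_0[\nabla g_i(Y)\varepsilon^{\mathsf T}]$ as $\eta\to0$. This proves the first inequality. The same two steps, with the bound $O(\langle x\rangle^p)$, give the other two. □

Take $\eta\le1$ so small that $\rho\le1/4$, and let $\Pi$ be the projection onto the ball $|\vartheta-\theta_0|\le\eta$. As a pilot estimator we use the Robbins–Monro recursion

$$\hat\theta_0=\theta_0,\qquad\hat\theta_i=\Pi\Big(\hat\theta_{i-1}+i^{-1}g\big(A_{\hat\theta_{i-1}}^{-1}Y_i\big)\Big).$$

By Lemma 3.2, $a_i=\mathbb E|\hat\theta_i-\theta|^2$ satisfies $a_i\le(1-\frac3{4i})^2a_{i-1}+C/i^2$. We have $a_1\le4C$, and $(i-\frac34)^2\le(i-1)(i-\frac14)$ for $i\ge2$. Induction gives

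$$\sup_{B_\eta}\ \mathbb E|\hat\theta_i-\theta|^2\le4C/i.\tag{3.4}$$

Now let $N=\lceil\rho n\rceil$ and

$$T=c\cdot\Big(\hat\theta_N+\frac1{n-N}\sum_{i>N}g\big(A_{\hat\theta_N}^{-1}Y_i\big)\Big).$$

Conditioning on $\hat\theta_N$ and using Lemma 3.2 again,

$$\limsup_n\ n\sup_{B_\eta}\mathbb E(T-c\cdot\theta)^2\le4C|c|^2\rho+\frac{V(c)+\gamma+\rho}{1-\rho}.$$

Letting $\eta\to0$ and then $\gamma\to0$ proves the upper bound in (3.3).

We turn to (3.2). We may assume $V(c)>0$, and we put $J=1/V(c)\in[0,\infty)$. The aim is to construct a path in $B_\eta$ whose Fisher information is at most slightly larger than $J$.

*Step 1: the direction of the path.* There is a $u\in\mathbb R^q$ with $u\cdot c=1$ and

$$(u\cdot b(g))^2\le J\,\mathbb E_0g(Y)^2\qquad\text{for all }g\in\mathcal N_p.$$

If $c\notin b(\mathcal N_p)$, take $u$ orthogonal to that subspace. Otherwise apply the Hahn–Banach theorem to the seminorm $\sqrt V$ on it. The Riesz theorem then gives a function $S$ with

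$$\mathbb E_0S(Y)^2\le J,\qquad u\cdot b(g)=\mathbb E_0[g(Y)S(Y)]\quad\text{for all }g\in\mathcal N_p.\tag{3.5}$$

Define

$$M=\sum_ju_j\dot A_j,\qquad\xi=S\cdot(f_0*\mu),\qquad Dv(y)=-\mathbb E[\nabla v(y-\varepsilon)\cdot M\varepsilon].$$

Thus $Dv$ is the derivative of $v*\mu_\theta$ at $\theta_0$ in the direction $u$. By the Cauchy–Schwarz inequality, $\|\xi\|_{(p/2)}<\infty$.

*Step 2: imitating a change of $\theta$ by a change of signal.* Let $\kappa$ be the density proportional to $\exp(-\sqrt{1+|x/\tau|^2})$, so that $|\nabla\kappa|\le\kappa/\tau$. Fix $\tau$ so small that $\|f_0*\kappa*\kappa-f_0\|_{(p)}\le\eta/2$. Constants below may depend on $\tau$.

We claim that $D(f_0*\kappa)-\xi*\kappa$ lies in the $\|\cdot\|_{(p/2)}$-closure of $\{v*\mu:v\in C_c^\infty\}$. A continuous functional that annihilates this subspace is given by a measurable $G\ll\langle y\rangle^{p/2}$ with $\mathbb EG(x+\varepsilon)=0$ for almost all $x$. Then $G*\kappa\in\mathcal N_p$. Since $\kappa$ is even, Fubini's theorem gives

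$$\int G\,\{D(f_0*\kappa)-\xi*\kappa\}=u\cdot b(G*\kappa)-\mathbb E_0[(G*\kappa)(Y)S(Y)].\tag{3.6}$$

This vanishes by (3.5), so the claim follows from the Hahn–Banach theorem. Consequently, for each $\gamma>0$ there are $v\in C_c^\infty$ and $\zeta$ with

$$D(f_0*\kappa)+v*\mu=\xi*\kappa+\zeta,\qquad\|\zeta\|_{(p/2)}\le\gamma.\tag{3.7}$$

*Step 3: hiding the remainder.* Although $\zeta$ is small in (3.7), it may be highly informative where observations are rare. We therefore add a little signal mass wherever $\zeta$ lives. Put

$$w=\big(|\zeta|\langle\cdot\rangle^{-p/2}\big)*\kappa .$$

Then $\|w\|_{(p)}\ll\gamma$ and $|\nabla w|\le w/\tau$. The latter bound implies $w*\mu\ge w\,\mathbb Ee^{-|\varepsilon|/\tau}$. By (2.3) and the Cauchy–Schwarz inequality,

$$\int\frac{(\zeta*\kappa)^2}{w*\mu}\ll\gamma,\qquad\int\frac{(Dw)^2}{w*\mu}\le\frac{\mathbb E|M\varepsilon|^2}{\tau^2}\int w\ll\gamma.\tag{3.8}$$

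*Step 4: the path.* Let

$$F_\lambda=f_0*\kappa*\kappa+w+\lambda\,v*\kappa,\qquad P_\lambda=F_\lambda*\mu_{\theta_0+\lambda u}.$$

The function $f_0*\kappa$ is positive and continuous, so $|v|\le C_v\,f_0*\kappa$ for some $C_v$. For small $|\lambda|$ it follows that $F_\lambda>0$, $|\nabla F_\lambda|\le F_\lambda/\tau$ and $|\partial_\lambda F_\lambda|\le2C_vF_\lambda$. If $\gamma$ and then $|\lambda|$ are small enough, the pair $(\theta_0+\lambda u,\,F_\lambda/\!\int F_\lambda)$ belongs to $B_\eta$. Along this path $c\cdot\theta=c\cdot\theta_0+\lambda$.

The function $(\partial_\lambda P_\lambda)^2/P_\lambda$ is pointwise continuous in $\lambda$. It is bounded by a multiple of $\mathbb E[\langle\varepsilon\rangle^2F_\lambda(y-A_{\theta_0+\lambda u}\varepsilon)]$, which is continuous in $\lambda$ as an element of $L^1(dy)$. Hence the Fisher information $I_\lambda$ of one observation is continuous.

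By (3.7),

$$\partial_\lambda P_\lambda\big|_{\lambda=0}=\xi*\kappa*\kappa+\zeta*\kappa+Dw,\qquad P_0=(f_0*\mu)*\kappa*\kappa+w*\mu .$$

Normalization only centres the score, and $\int F_0\ge1$. Apply (2.3) and (3.5) to the first term and (3.8) to the other two. This gives

$$I_0\le\int\frac{(\partial_\lambda P_\lambda|_{\lambda=0})^2}{P_0}\le\big(\sqrt J+O(\sqrt\gamma)\big)^2 .$$

For a smooth prior density $\pi$ supported in $[-\lambda_0,\lambda_0]$, the van Trees inequality (Gill and Levit [11]) gives

$$R_n(c,\eta)\ge\Big(n\sup_{|\lambda|\le\lambda_0}I_\lambda+\int\pi'^2/\pi\Big)^{-1}.$$

Multiply by $n$, and let $n\to\infty$, $\lambda_0\to0$ and $\gamma\to0$, in that order. This proves (3.2). □

**Remark 3.3.** The classical efficiency bound admits estimating functions that are merely square integrable at the centre, and it can be misleading here. Let $f_0$ be normal, and let $\varepsilon$ equal $0$ and $1$ with probabilities $2/3$ and $1/3$. The function $2^y\cos(\pi y+a)$ has conditional mean zero, finite variance and, for suitable $a$, nonzero sensitivity. The classical information for $\sigma$ is therefore positive. Yet $Z$ is empty, so $\sigma$ is not identifiable on any $B_\eta$, for any $p$.

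**Remark 3.4.** Complex zeros become usable under exponential tail restrictions. Let $d=1$ and $\mathbb E\exp(|\varepsilon|^{1+\gamma})<\infty$ for some $\gamma>0$. Then $\varphi_\varepsilon$ is entire of finite order. By the theorems of Hadamard and Marcinkiewicz (Lukacs [15]), it has a complex zero $z$, of some multiplicity $m$, unless $\varepsilon$ is normal or constant.

If $\varphi_{f_0}(z)\ne0$, the real or imaginary part of $y^{m-1}e^{izy}$ has nonzero sensitivity. The proof of (3.4) then applies with the weight $e^{a|x|}$ in place of $\langle x\rangle^p$, for any $a>2|\Im z|$ with $\int f_0e^{a|x|}<\infty$. Thus every such error other than a normal or a constant has a root-$n$ estimable scale near generic signals with sufficiently light exponential tails.

## 4. Dimensions one and two

We now ask whether the information in (3.1) is already contained in the values of the empirical characteristic function on $Z$. Let $\mathcal T\subset\mathcal N_0$ be the space of real trigonometric polynomials with frequencies in $Z$. The set $Z$ need not be discrete or smooth.

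**Theorem 4.1.** *Let $d\le2$ and $p=0$, and suppose that $\varepsilon$ and $f_0$ have finite variance. Then $V(c)$ is unchanged if $\mathcal N_0$ is replaced by $\mathcal T$. In the scale model, therefore,*

$$\frac1{V(1)}=\sup\ \beta^*\Sigma^{-1}\beta,\tag{4.1}$$

*where the supremum is over finite sets $\{t_1,\dots,t_K\}\subset Z$, is zero if $Z$ is empty, and*

$$\beta_k=\varphi_{f_0}(t_k)\ t_k\cdot\nabla\varphi_\varepsilon(t_k),\qquad\Sigma_{jk}=(\varphi_{f_0}\varphi_\varepsilon)(t_j-t_k).$$

*In particular, $R_n(\eta)\ll1/n$ for some $\eta$ if and only if $\varphi_{f_0}(t)\ t\cdot\nabla\varphi_\varepsilon(t)\ne0$ for some $t\in Z$.*

*Proof.* We show that for $g\in\mathcal N_0$, the pair $(g,b(g))$ is a limit in $L^2(f_0*\mu)\times\mathbb R^q$ of pairs $(T_j,b(T_j))$ with $T_j\in\mathcal T$. This suffices for the first assertion. Indeed, $b(g)$ then belongs to the finite-dimensional space $b(\mathcal T)$, and the discrepancy $b(g)-b(T_j)$ can be removed by a fixed linear right inverse of $b|_{\mathcal T}$.

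Let $(S,u)$ satisfy $u\cdot b(T)=\mathbb E_0[T(Y)S(Y)]$ for all $T\in\mathcal T$. We must prove the same identity for $g$. Define $M$, $\xi$ and $D$ as in Step 1. Now let $\kappa$ be an even Schwartz density with $\kappa(0)>0$ and compactly supported Fourier transform. The integrable function $k=D(f_0*\kappa)-\xi*\kappa$ has transform

$$\varphi_k(t)=\varphi_\kappa(t)\Big\{\varphi_{f_0}(t)\,\mathbb E\big[i(t\cdot M\varepsilon)e^{it\cdot\varepsilon}\big]-\mathbb E_0\big[S(Y)e^{it\cdot Y}\big]\Big\}.$$

This has compact support and vanishes on $Z$. By the variance assumptions it is also $C^1$.

We use the classical argument of Beurling and Pollard [18]. By Wiener's lemma, a Schwartz function whose transform has compact support disjoint from $Z$ has the form $v*\mu$ with $v\in L^1$. It is therefore annihilated by $g$, so the distributional transform of $g$ is supported in $Z=-Z$.

The function $g_\delta(y)=g(y)\kappa(\delta y)/\kappa(0)$ has $\|g_\delta\|\ll\delta^{-d/2}$, and its transform is supported within $C\delta$ of $Z$. Plancherel's formula gives

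$$\Big|\int g_\delta k\Big|\ll\delta^{1-d/2}\,\mathrm{Leb}\{t\in\operatorname{supp}\varphi_k:\ 0<\operatorname{dist}(t,Z)\le C\delta\}^{1/2}.$$

The sets on the right decrease to the empty set as $\delta\downarrow0$. Since $d\le2$, we obtain $\int gk=0$. By the computation in (3.6), this is the required identity for $g*\kappa$. Letting $\kappa$ concentrate at the origin proves it for $g$.

Finally, $T=\sum_k\bar a_ke^{it_k\cdot y}$ has $b(T)=a^*\beta$ and $\mathbb E_0|T|^2=a^*\Sigma a$. The matrix $\Sigma$ is nonsingular because $Y$ has a density. Allowing complex $T$ does not change the supremum of $|b(T)|^2/\mathbb E_0|T|^2$, and (4.1) follows. □

**Remark 4.2.** For a $U[-1,1]$ error, $\Sigma$ is the identity, as observed in [9], and (4.1) reads $\sum_{k\ne0}|\varphi_{f_0}(k\pi)|^2$. For an error uniform on a disc, the Bessel zeros are simple. The radius is then root-$n$ estimable unless $\varphi_{f_0}$ vanishes on all the corresponding circles.

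For motion blur in any dimension, let the error be uniform on the segment $[-\theta,\theta]$, with $A_\theta=I+(\theta-\theta_0)\theta_0^{\mathsf T}/|\theta_0|^2$. If $t\cdot\theta_0=k\pi\ne0$, then $b(e^{it\cdot y})=(-1)^k\varphi_{f_0}(t)\,t/(k\pi)$. If $\varphi_{f_0}(t)\ne0$ at one such $t$, the same holds at nearby points of that hyperplane, and these span $\mathbb R^d$. Theorem 3.1 then gives the exact variance for both the length and the direction of the motion.

## 5. Multiple zeros

In this section we consider the scale model. We assume that $\mathbb Ee^{a|\varepsilon|}<\infty$ for some $a>0$, and that either $d=1$ or $\varepsilon$ is spherically symmetric. The function $\Phi(r)=\varphi_\varepsilon(r,0,\dots,0)$ is analytic, so its positive zeros are isolated and of finite multiplicity. We suppose there is at least one, and let $m$ be the least multiplicity.

### 5.1. The rate of convergence

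**Theorem 5.1.** *Under these assumptions, suppose that for some positive zero $r_0$ of multiplicity $m$, the function $\varphi_{f_0}$ is not identically zero on $|t|=r_0$. Then for every sufficiently small $\eta$,*

$$R_n(\eta)\asymp n^{-\min\{1,\ (2p+d+1)/(2m+p)\}}.$$

*In particular, the root-$n$ rate is attainable if and only if $p\ge2m-d-1$.*

**Remark 5.2.** Let $\varepsilon$ be the sum of two independent vectors uniform on a ball, so that every zero is double, and let $p=0$. The minimax mean squared error has order $n^{-1/2}$ for $d=1$, $n^{-3/4}$ for $d=2$, and $n^{-1}$ for $d\ge3$. The right side of (4.1) is zero in all these cases, so Theorem 4.1 fails in every dimension $d\ge3$.

The reason is that a radial derivative of the empirical characteristic function becomes a bounded statistic after averaging over a sphere in $\mathbb R^3$. The same fact underlies Schwartz's counterexample to spectral synthesis [21].

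### 5.2. Proof of Theorem 5.1

Put

$$\alpha=p+\tfrac{d+1}2\ge1,\qquad\nu=2m-d-1-p,\qquad\text{so that }2\alpha+\nu=2m+p.$$

For a smooth function $\psi$ on the unit sphere, let $U_\psi(x)=\int e^{i\omega\cdot x}\psi(\omega)\,d\omega$. When $d=1$, the integral is a sum over $\omega=\pm1$.

**Lemma 5.3.** *Let $j\ge0$, and let $r$ range over a fixed compact subset of $(0,\infty)$. Then $\partial_r^jU_\psi(rx)\ll\langle x\rangle^{j-(d-1)/2}$. If $h\le1$, and $a(r)$ is supported in an interval of length $O(h)$ inside that set and has $a^{(i)}\ll h^{-i}$ for every $i$, then for every $N$*

$$\int a(r)\,\partial_r^jU_\psi(rx)\,dr\ll h\,\langle x\rangle^{j-(d-1)/2}\langle hx\rangle^{-N}.$$

*Proof.* Expanding $(i\omega\cdot x)^j$ into monomials reduces both assertions to $j=0$. By stationary phase (Sogge [23, section 1.2]), away from the origin

$$U_\psi(x)=\sum_\pm e^{\pm i|x|}\Omega_\pm(x),$$

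where the derivatives of $\Omega_\pm$ of order $i$ are $O(|x|^{-(d-1)/2-i})$. This proves the first assertion, and also the second for $|x|\le1/h$. For $|x|>1/h$, integrate by parts $N$ times in $r$. □

Write $F(r)=\mathbb EU_\psi(rX)$, and $F_0$ for this function when $f=f_0$. Choose a complex $\psi$, supported on $\{+1\}$ if $d=1$, such that $F_0(r_0)\Phi^{(m)}(r_0)=1$. We have

$$\mathbb E\,U_\psi\big(r(x+\sigma\varepsilon)\big)=U_\psi(rx)\,\Phi(\sigma r).\tag{5.1}$$

*The upper bound when $\nu\le0$.* Let $g(y)$ be the real part of $\partial_r^{m-1}U_\psi(ry)$ at $r=r_0$. By Lemma 5.3, $|g|+|\nabla g|\ll\langle y\rangle^{m-(d+1)/2}\le\langle y\rangle^{p/2}$. By (5.1), $g\in\mathcal N_p$ and

$$b(g)=\Re\,\partial_r^{m-1}\{F_0(r)\,r\,\Phi'(r)\}\big|_{r=r_0}=r_0\ne0.$$

Theorem 3.1 gives $R_n(\eta)\ll1/n$.

*The upper bound when $\nu>0$.* We estimate $z=r_0/\sigma$, which lies in $\mathcal J_0=[r_0/(1+\eta),\,r_0/(1-\eta)]$. Let $\ell_0$ be the length of this interval. By (5.1),

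$$\mathbb EU_\psi(rY)=(r-z)^mG(r)/m!,$$

where $G$ is $F$ times a function that is smooth uniformly in $\sigma$. Put $\rho=\ell_0+\sup|G(r)-1|$, the supremum being over $B_\eta$ and $|r-r_0|\le2\ell_0^{1/\alpha}$. Then $\rho\to0$ as $\eta\to0$.

Suppose first that $\alpha>1$, and let $l$ be the largest integer less than $\alpha-1$. The remainder after the degree $l$ Taylor polynomial of $r\mapsto U_\psi(rx)$ at $z$ is at most a multiple of

$$\langle x\rangle^{-(d-1)/2}\min_{j=l,\,l+1}\big(|r-z|\langle x\rangle\big)^j\le|r-z|^{\alpha-1}\langle x\rangle^p .$$

Taking expectations gives

$$G(r)=P(r-z)+O(|r-z|^{\alpha-1}),\tag{5.2}$$

where $P$ has degree at most $l$, bounded coefficients, and $P(0)=G(z)$. If $\alpha=1$, we use $G=1+O(\rho)$ instead.

Take a real $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. For $s\in\mathcal J_0$ and $h\le\ell_0^{1/\alpha}$, define

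$$T_{s,h}(y)=\Re\int\frac1hK\Big(\frac{r-s}h\Big)\,\partial_r^{m-1}U_\psi(ry)\,dr .$$

Lemma 5.3 gives $T_{s,h}(y)^2\ll h^{-\nu}\langle y\rangle^p$, and hence

$$\mathbb E\,T_{s,h}(Y)^2\ll h^{-\nu}.\tag{5.3}$$

To find the mean, move the $m-1$ derivatives onto $K$, take expectations, and insert (5.2). The polynomial part contributes the $(m-1)$th derivative of $u^mP(u)/m!$ at $u=s-z$, which is $G(z)(s-z)+O((s-z)^2)$. If $|s-z|\le h$, the remainder contributes $O(h^{1-m}h^{m+\alpha-1})$. Thus, for $|s-z|\le h$,

$$|\mathbb E\,T_{s,h}(Y)-(s-z)|\le\begin{cases}C_1(\rho|s-z|+h^\alpha),&\alpha>1,\\ C_1\rho h,&\alpha=1,\end{cases}$$

where $C_1\ge1$ does not depend on $\eta$. Put $h(\ell)=\{\ell/(16C_1)\}^{1/\alpha}$ in the first case and $h(\ell)=\ell$ in the second. For small $\eta$ and all $\ell\le\ell_0$, we have $\ell\le h(\ell)$ and

$$|\mathbb E\,T_{s,h(\ell)}(Y)-(s-z)|\le\ell/8\qquad\text{whenever }|s-z|\le\ell.\tag{5.4}$$

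We now shrink the interval in stages. Let $\ell_j=(3/4)^j\ell_0$, and let $L\asymp\log n$ be the first index with $\ell_L\le n^{-\alpha/(2m+p)}$. At stage $j=0,\dots,L-1$, take $n_j=\lfloor n/\{2(L-j)^2\}\rfloor$ new observations; note that $\sum n_j\le n$. Average $T_{s,h(\ell_j)}$ over them, with $s$ the midpoint of $\mathcal J_j$. Obtain $\mathcal J_{j+1}$ by deleting the right quarter of $\mathcal J_j$ if the average is positive, and the left quarter otherwise.

If $z$ is deleted at stage $j$, then by (5.4) the average has missed its mean by at least $\ell_j/8$. By (5.3) and Chebyshev's inequality, this has probability $\ll\ell_j^{-2-\nu/\alpha}/n_j$. In that event, the midpoint $\hat z$ of $\mathcal J_L$ is still within $\ell_j$ of $z$. Therefore

$$\mathbb E(\hat z-z)^2\ll\ell_L^2+\frac{\ell_L^{-\nu/\alpha}}n\sum_{i\ge1}i^2(3/4)^{i\nu/\alpha}\ll n^{-2\alpha/(2m+p)}.$$

The estimator $r_0/\hat z$ of $\sigma$ has the same rate.

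*The lower bound.* Take $\kappa$ as in Step 2 of section 3.3. The path $\sigma\mapsto(\sigma,f_0*\kappa*\kappa)$ lies in $B_\eta$, and its Fisher information is bounded, as in (3.8). The van Trees inequality gives $R_n(\eta)\gg1/n$.

For the other bound, let $\Lambda$ and $\gamma$ be as in Lemma 2.2, and put

$$h=n^{-1/(2m+p)},\qquad\delta=c_0h^\alpha,\qquad\sigma=1+\delta .$$

Here $c_0\le1$ is a small constant, on which the implied constants below do not depend. Note that $\delta\le h$.

Take an even $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-\Lambda,\Lambda]$. Let $r_j$ be the finitely many positive zeros of $\Phi$ in its support, with multiplicities $m_j\ge m$. Take $W\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and put

$$W_h(r)=\sum_jW\Big(\frac{r-r_j}h\Big),\qquad\Delta(r)=\chi(r)\{\Phi(\sigma r)-\Phi(r)\}.$$

Define real Schwartz functions $k$ and $\zeta$ by

$$\varphi_k=(1-W_h)\Delta/\Phi,\qquad\varphi_\zeta=W_h\Delta,$$

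evaluated at $r=|t|$. When $d=1$, these formulas are used for $t\ge0$ and extended by conjugate symmetry. Then $\int k=0$, and

$$\varphi_\varepsilon(\sigma t)=\{1+\varphi_k(t)\}\varphi_\varepsilon(t)+\varphi_\zeta(t)\qquad\text{for }|t|\le\Lambda.\tag{5.5}$$

Fix a small $h_0$ and let $h\le a\le h_0$. Since $\Phi(\sigma r)-\Phi(r)=\delta r\int_0^1\Phi'(r+\lambda\delta r)\,d\lambda$, we have

$$\Delta^{(i)}(r)\ll\delta a^{m_j-1-i}\qquad\text{for }|r-r_j|\le4a.\tag{5.6}$$

If in addition $|r-r_j|\ge a$, then $(1/\Phi)^{(i)}(r)\ll a^{-m_j-i}$.

Write $1-W_h=(1-W_H)+\sum_a(W_{2a}-W_a)$, where $a=h,2h,4h,\dots,H/2$ and $H\in(h_0/2,h_0]$. The part of $\varphi_k$ belonging to $1-W_H$ is smooth, has bounded support, and has all derivatives $O(\delta)$. The part belonging to $a$ has $i$th radial derivative $O(\delta a^{-1-i})$. By Lemma 5.3, its inverse transform is $O(\delta\langle x\rangle^{-(d-1)/2}\langle ax\rangle^{-N})$. For $N>\alpha$, this has $\|\cdot\|_{(p)}$-norm $O(\delta a^{-\alpha})$. Summing over $a$,

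$$\|k\|_{(p)}\ll\delta h^{-\alpha}=c_0 .$$

Similarly, (5.6) with $a=h$ gives $\zeta\ll\Gamma$, where

$$\Gamma(x)=\delta h^m\langle x\rangle^{-(d-1)/2}\langle hx\rangle^{-N},\qquad\|\Gamma\|_{(p/2)}\ll c_0h^{m+p/2}=c_0n^{-1/2}.$$

Put $w=\sqrt n\,\Gamma\langle\cdot\rangle^{-p/2}$, so that $\|w\|_{(p)}\ll c_0$. Since $w(x-y)\ge w(x)\langle y\rangle^{-N'}$ for a fixed $N'$, we also have $w*\mu_\sigma\gg w$.

For small $c_0$, Lemma 2.2 supplies densities $f$ and $f'=f+f*k$ within $\eta$ of $f_0$. By (5.5), $f*\mu_\sigma-f'*\mu=f*\zeta$. Moreover $f*\mu_\sigma\ge f*w*\mu_\sigma\gg f*w$. Hence (2.3) gives

$$\int\frac{(f*\mu_\sigma-f'*\mu)^2}{f*\mu_\sigma}\ll\int\frac{\zeta^2}w\ll n^{-1/2}\|\Gamma\|_{(p/2)}\ll\frac{c_0}n .$$

The $\chi^2$ divergence between the two laws of the whole sample is therefore bounded. Le Cam's two-point bound (Tsybakov [24, Theorem 2.2]) gives $R_n(\eta)\gg\delta^2=c_0^2\,n^{-2\alpha/(2m+p)}$. □

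## 6. Deconvolution with an estimated parameter

We finish with the density. At a regular centre, a sample with unknown $\theta$ can be turned into a smaller sample whose error law is, in effect, known. Write $\mathcal I(f)=4\int|\nabla\sqrt f|^2$.

**Theorem 6.1.** *Suppose that $\mathbb E|\varepsilon|^{\max(2,p)}<\infty$, the centre is regular, and $\eta$ is small. Fix a density $w$ and $0\le\lambda<1$, and put $\tilde f=(1-\lambda)f+\lambda w$. From $N+n$ observations and auxiliary randomization, one can construct $\hat\theta$, with $|\hat\theta-\theta_0|\le\eta$, and $Y_1^*,\dots,Y_n^*$ such that*

$$\mathbb E\ d_{TV}\Big(\mathrm{Law}(Y_1^*,\dots,Y_n^*\mid\hat\theta),\ (\tilde f*\mu_{\hat\theta})^{\otimes n}\Big)\ll\Big(\frac nN\{\mathcal I(\tilde f)+\lambda\,\mathcal I(w)\}\Big)^{1/2}$$

*uniformly over $B_\eta$.*

*Proof.* Let $\hat\theta=\hat\theta_N$ be the estimator in (3.4). Independently replace each remaining observation, with probability $\lambda$, by a draw from $w*\mu_{\hat\theta}$.

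Let $H$ be the Hellinger distance. By convexity of $H^2$, every density $v$ satisfies

$$H^2(v*\mu_\theta,\,v*\mu_\vartheta)\le\mathbb E\big\|\sqrt v(\cdot-A_\theta\varepsilon)-\sqrt v(\cdot-A_\vartheta\varepsilon)\big\|^2\ll\mathcal I(v)\,|\theta-\vartheta|^2 .$$

Given $\hat\theta$, each $Y_i^*$ has density $(1-\lambda)f*\mu_\theta+\lambda\,w*\mu_{\hat\theta}$. Compare this first with $\tilde f*\mu_\theta$ and then with $\tilde f*\mu_{\hat\theta}$. Its squared Hellinger distance from the latter is $\ll\{\lambda\mathcal I(w)+\mathcal I(\tilde f)\}|\hat\theta-\theta|^2$. The total variation distance between $n$-fold products is at most $\sqrt n\,H$, and (3.4) completes the proof. □

With $\lambda=0$, this transfers any procedure for known $\theta$, under any loss, to the case of unknown $\theta$ on classes where $\mathcal I(f)$ is bounded. The cost is a constant factor in sample size and an arbitrarily small increase in the probability of failure. Taking $\lambda>0$ lets us treat Sobolev classes.

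Let $\Theta_{s,p}(Q)$ be the set of densities with $\|f\|_{H^s}\le Q$ and $\|f\|_{(p)}\le Q$. Consider nonincreasing rates $r_n$ with $r_n\ll r_{2n}$. Call $r_n$ *attainable* over a set of parameters if, for each $\gamma>0$, some possibly randomized estimator and some constant $K$ satisfy

$$\limsup_n\ \sup\ P\big(\|\hat f-f\|^2>Kr_n\big)\le\gamma .$$

**Corollary 6.2.** *Consider the scale model in any dimension. Suppose that $\varepsilon$ has an exponential moment and that $s>1$. Put $B_{\eta,Q}=\{(\sigma,f)\in B_\eta:\|f\|_{H^s}\le Q\}$.*

(a) *If $Z$ is empty and $\|f_0\|_{H^s}<Q$, then no rate tending to zero is attainable over $B_{\eta,Q}$, for any $p$ and $\eta$.*

(b) *Let $t_0\in Z$. Suppose that, with $\sigma=1$ known, $r_n$ is attainable over $\Theta_{s,p'}(Q)$ for some $p'$ and every $Q$. Let $p$ be sufficiently large, and let $\varphi_{f_0}(t_0)\ne0$. Then, with $\sigma$ unknown, $r_n$ is attainable over $B_{\eta,Q}$ for all small $\eta$ and every $Q$.*

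*Proof.* Part (a) follows from Theorem 2.1 and Remark 2.3.

For (b), the analytic function $r\mapsto\varphi_\varepsilon(rt_0)$ has a zero of some finite order $m$ at $r=1$. If $p\ge2m-2$, the real and imaginary parts of $(t_0\cdot y)^{m-1}e^{it_0\cdot y}$ lie in $\mathcal N_p$. As in section 5.2, at least one of them has $b\ne0$, so the centre is regular.

Take $p\ge p'$, $\lambda=1/2$, and $w$ proportional to $(1+|x|^2)^{-a/2}$ with $a=p'+d+1$. Then $\tilde f$ lies in a fixed class $\Theta_{s,p'}(Q')$, $\mathcal I(w)$ is finite, and

$$\mathcal I(\tilde f)\ll1+\int|\nabla f|^2\langle x\rangle^a .$$

To bound this integral, let $f_j$ be $f$ times a translate of a fixed smooth cutoff, equal to one on the unit cube at $j\in\mathbb Z^d$. Splitting frequencies at $T=\langle j\rangle^{2p/(d+2s)}$ gives

$$\|\nabla f_j\|^2\ll T^{d+2}\|f_j\|_{(0)}^2+T^{2-2s}\|f_j\|_{H^s}^2\ll\langle j\rangle^{-4p(s-1)/(d+2s)}.$$

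Hence $\mathcal I(\tilde f)$ is bounded on $B_{\eta,Q}$ once $4p(s-1)>(a+d)(d+2s)$.

By rescaling the data, $r_n$ is attainable over $\Theta_{s,p'}(Q')$ uniformly for known $\sigma\in[\frac12,\frac32]$. Apply Theorem 6.1 with the ratio $n/N$ a small constant depending on $\gamma$. Run the known-scale estimator on the $Y_i^*$, with scale $\hat\sigma$, to obtain an estimator $\check f$ of $\tilde f$. Then $\hat f=2\check f-w$ has $\|\hat f-f\|=2\|\check f-\tilde f\|$. Since $r_n\ll r_{n+N}$, this proves (b). □

**Remark 6.3.** Corollary 6.2(b) assumes enough moments to make the scale root-$n$ estimable. We have not determined the minimax risk for the density in the slower regime $p<2m-d-1$ of Theorem 5.1.
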